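# The Sharp Emergence Time of Induction Heads When All Weights Are Trained

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers use induction heads to recall associations from their context, and these circuits appear suddenly after a long plateau in training. For a two-layer disentangled transformer that reads $N$ item–label pairs, Musat et al. (2025) proved an emergence time of $\Theta(N^2)$. Their theorem trains only three scalar parameters and always queries the last pair. We analyze gradient flow on all weights of the same model, for a class of query distributions that includes the last-pair and uniform cases. We prove that the loss falls from $1-o(1)$ to $o(1)$ at time $(c+o(1))N^2/\log N$, with an explicit constant: $c=4$ for last-pair queries and $c\approx3.54$ for uniform queries. On last-pair queries, the full model is therefore faster than the three-parameter model by an unbounded factor. Its attention layers also emerge in the opposite order. This disproves, in that setting, the hypothesis that induction heads form without help from the other parameters.

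## 1 Introduction

A trained language model can use an association that it has seen only in its prompt. Olsson et al. (2022) linked this *in-context learning* (ICL) to *induction heads*, whose formation coincides with a sudden fall in the loss.

Musat et al. (2025) introduced a minimal model of this event. They showed that training stays in a subspace indexed by 19 pseudo-parameters, three of which implement an induction head. Their Theorem 2 states that these three all reach $1/2$ in time $\Theta(N^2)$, provided that the other 16 are frozen at zero and the last pair is always queried. They support the freezing by an empirical hypothesis. Their theorem does not say when the task is solved, since the loss is still $1-O(1/N)$ when the three parameters cross $1/2$.

We follow the unrestricted dynamics until the loss is small. Our contributions are:

1. We find the **sharp emergence time with all $28D^2$ weights trained together**, including its leading constant. The result covers a class of query distributions (§3.3).
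2. We prove that the loss has an **abrupt transition** at this time, and that an induction head is responsible for it (§3.3).
3. We show that the dynamics of the induction head are **not self-contained**. For last-pair queries, the other parameters speed up its emergence by a factor $\Theta(\log N)$ and reverse the order of the two attention layers (§3.4).

## 2 Induction Heads in Two-Layer Transformers

An induction head continues a sequence $\ldots a\,b\ldots a$ with $b$. It has three parts. In the first layer, the position holding $b$ attends to its predecessor and stores $a$. In the second layer, the final $a$ attends to the position where $a$ was stored. The output layer then returns the token found there. In the model below, the strengths of these parts are $\alpha_3$, $\beta_2$ and $\gamma_3$.

## 3 Induction Heads in Fully Trained Simplified Transformers

### 3.1 Disentangled Transformer

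The task and architecture are those of Musat et al. (2025).

**Data Distribution.** Let $D$ be even, and let $\mathbf M\in\mathbb R^{D\times D}$ swap the two halves of a vector. Given items $\mathbf a_i$, labels $\mathbf b_i$ and positional embeddings $\mathbf p_i$ in $\mathbb R^D$, and an index $q\in\{1,\dots,N\}$, the input has rows

$$\mathbf X_{2i-1}=[\mathbf a_i\mid\mathbf p_i],\qquad \mathbf X_{2i}=[\mathbf b_i\mid\mathbf M\mathbf p_i],\qquad \mathbf X_{2N+1}=[\mathbf a_q\mid\mathbf 0].$$

**Architecture.** The network computes

$$\mathbf H_1=[\mathbf X\mid\operatorname{softmax}(\mathbf X\mathbf W^{(1)}\mathbf X^\top)\mathbf X],\qquad \mathbf H_2=[\mathbf H_1\mid\operatorname{softmax}(\mathbf H_1\mathbf W^{(2)}\mathbf H_1^\top)\mathbf H_1].$$

Its prediction $\tilde{\mathbf y}$ is the last row of $\mathbf H_2\mathbf W^{(3)}$, and the loss is $\mathcal L=\mathbb E\|\mathbf b_q-\tilde{\mathbf y}\|^2$. As in the proof of their Theorem 2, each position attends only to strictly earlier positions. The attention output at the first position is zero.

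### 3.2 Training Dynamics

**Assumption 1 (Orthonormal Isotropic Inputs).** The $2N$ vectors $\mathbf a_i,\mathbf b_i$ are orthonormal, and so are the $2N$ vectors $\mathbf p_i,\mathbf M\mathbf p_i$. The data distribution is invariant under any common orthogonal map of the items and labels. It is also invariant under any orthogonal map of the $\mathbf p_i$ that commutes with $\mathbf M$.

Such distributions exist for every even $D\ge2N$.

**Assumption 2 (Gradient Flow on All Weights).** For $l=1,2,3$ we have $\mathbf W^{(l)}(0)=0$ and $\dot{\mathbf W}^{(l)}=-D\,\nabla_{\mathbf W^{(l)}}\mathcal L$.

The next proposition is the gradient-flow form of Theorem 1 of Musat et al. (2025). Its last sentence shows that the factor $D$ gives the same unit of time as their Theorem 2.

**Proposition 1.** *Under Assumptions 1 and 2, at all times*

$$\mathbf W^{(1)}=\begin{bmatrix}\alpha_1\mathbf I&0\\0&\alpha_2\mathbf I+\alpha_3\mathbf M\end{bmatrix},\qquad \mathbf W^{(3)}=\begin{bmatrix}\gamma_1\mathbf I&0&\gamma_2\mathbf I&0&\gamma_3\mathbf I&0&\gamma_4\mathbf I&0\end{bmatrix}^\top,$$

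$$\mathbf W^{(2)}=\begin{bmatrix}\beta_1\mathbf I&0&\beta_2\mathbf I&0\\0&\beta_3\mathbf I+\beta_4\mathbf M&0&\beta_5\mathbf I+\beta_6\mathbf M\\\beta_7\mathbf I&0&\beta_8\mathbf I&0\\0&\beta_9\mathbf I+\beta_{10}\mathbf M&0&\beta_{11}\mathbf I+\beta_{12}\mathbf M\end{bmatrix}.$$

*The 19 pseudo-parameters follow the gradient flow of $\mathcal L$ with unit learning rate.*

### 3.3 Emergence of Induction Heads

We replace the condition $q=N$ by the condition that later pairs are queried at least as often as earlier ones.

**Assumption 3 (Monotone Queries).** The probability $\Pr(q=i)$ is nondecreasing in $i$. The limits

$$h=\lim_{N\to\infty}\frac{N\,\mathbb E[1/q]}{\log N},\qquad \ell=\lim_{N\to\infty}\mathbb E\log\frac Nq$$

exist, and $(h,\ell)\ne(0,1)$.

Monotonicity forces $h,\ell\in[0,1]$. Last-pair queries have $(h,\ell)=(0,0)$, and uniform queries have $(1,1)$. The assumption also covers every fixed mixture of the two, as well as queries uniform on the last fixed fraction of the context.

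**Definition 1 (Emergence Times).** Following Musat et al. (2025), let $T_\alpha,T_\beta,T_\gamma$ be the first times at which $\alpha_3,\beta_2,\gamma_3$ reach $1/2$. For $\lambda\in(0,1)$, let $t_\lambda$ be the first time at which $\mathcal L\le\lambda$. The loss starts at $1$ and never increases.

**Definition 2 (Limit System).** Let $\kappa=(1-\ell)(1-\ell+h)$. Let $(\hat\alpha,\hat\beta,\hat\gamma)$ start at $(0,0,1-\ell/2)$ and solve

$$\frac{d\hat\alpha}{ds}=2h\hat\gamma\hat\beta+\kappa,\qquad \frac{d\hat\beta}{ds}=2h\big(\hat\gamma-(1-\ell)e^{-\hat\alpha}\big),\qquad \frac{d\hat\gamma}{ds}=h\hat\beta. \tag{1}$$

Put $\mathcal T(s)=4\int_0^se^{-\hat\alpha(s')}\,ds'$. Let $s_\alpha,s_\beta\in(0,\infty]$ be the first values of $s$ at which $\hat\alpha,\hat\beta$ reach $1/2$.

**Theorem 1.** *Under Assumptions 1–3, we have $0<\mathcal T(\infty)<\infty$, and the following hold as $N\to\infty$.*

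**(a) Loss.** *For every fixed $\lambda\in(0,1)$,*

$$t_\lambda=\big(\mathcal T(\infty)+o(1)\big)\frac{N^2}{\log N}.$$

*For fixed $\lambda,\lambda'\in(0,1)$ and large $N$, we have $|t_\lambda-t_{\lambda'}|\le N^2\exp\!\big(-\tfrac16(\log\log N)^{3/2}\big)$.*

**(b) Parameters.**

$$T_\alpha=\big(\mathcal T(s_\alpha)+o(1)\big)\frac{N^2}{\log N},\qquad T_\beta=\big(\mathcal T(s_\beta)+o(1)\big)\frac{N^2}{\log N},\qquad T_\gamma=o\Big(\frac{N^2}{\log N}\Big).$$

*If $\ell<1$, then $T_\gamma=\Theta(N)$.*

**(c) Mechanism.** *For every fixed $\varepsilon\in(0,1)$, there is a time $(\mathcal T(\infty)+o(1))N^2/\log N$ at which:*

- *the loss is $\varepsilon^2+o(1)$, and remains so if all parameters except $\alpha_3,\beta_2,\gamma_3$ are set to zero;*
- *every label gives first-layer attention $1-o(1)$ to its own item;*
- *$\beta_2=\log N-O(\log\log N)$, and $\gamma_3$ is $\Omega(\sqrt{\log N})$ and $O(\log N)$;*
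- *the other 14 attention parameters are $o(1)$.*

*Proof Sketch.* On the time scale $N$, the output layer settles at $\gamma_2\approx\gamma_3\approx1-\ell/2$ and $\gamma_4\approx\ell-1$. The gradients of $\alpha_3$, $\beta_2$ and $\gamma_3-\gamma_2$ then have leading terms on the scale $\log N/N^2$. The other attention gradients lack the logarithm. After a change of clock, the leading terms give (1), whose solution diverges in finite physical time.

We follow this approximation until $\alpha_3\approx(\log\log N)^{3/2}$. From then on, the induction signal dominates the remaining gradient terms. A monotonicity argument shows that the first layer becomes sharp before the second layer extracts a constant fraction of any label. All query positions are therefore solved together. Appendices A–D give the full proof. ∎

### 3.4 Last-Pair and Uniform Queries

**Corollary 1.** *Let $\mathcal I(x)=4\int_0^xe^{-v^2/2}(1+2v^2)^{-1/2}\,dv$. In units of $N^2/\log N$, the emergence times converge to the following values.*

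| Query | $T_\alpha$ | $T_\beta$ | $t_\lambda$ | Order for large $N$ |
|---|---|---|---|---|
| Last pair | $4(1-e^{-1/2})\approx1.57$ | $4$ | $4$ | $T_\gamma<T_\alpha<T_\beta$ |
| Uniform | $\mathcal I(1)\approx2.84$ | $\mathcal I(\tfrac12)\approx1.79$ | $\mathcal I(\infty)\approx3.54$ | $T_\gamma<T_\beta<T_\alpha$ |

*Proof.* For $(h,\ell)=(0,0)$, system (1) gives $\hat\alpha=s$ and $\hat\beta=0$. For $(h,\ell)=(1,1)$, it gives $\hat\alpha=\hat\beta^2/2$ and $d\hat\beta/ds=2\hat\gamma=(1+2\hat\beta^2)^{1/2}$. ∎

Musat et al. (2025) test two hypotheses experimentally. The first, which they attribute to Olsson et al. (2022), is that low loss arrives together with an induction head. Theorem 1(a) and (c) prove this under our assumptions.

The second is that the other 16 parameters do not help the head emerge. For $q=N$, their three-parameter model has $T_\gamma<T_\beta<T_\alpha$ with $T_\alpha,T_\beta=\Theta(N^2)$. By Corollary 1, the full model is faster by a factor $\Theta(\log N)$ and has $T_\alpha<T_\beta$. The second hypothesis thus fails on the data of their Theorem 2.

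For uniform queries, freezing the other parameters lowers the constant in $T_\alpha$ from about $2.84$ to about $1.71$ (Appendix D). This agrees qualitatively with the mild acceleration in their ablation experiments, which use uniform queries.

## 4 Discussion

### 4.1 Why can the first layer emerge first?

The parameter $\gamma_4$ reads tokens that have passed through both attention layers. Before these layers are trained, this path gives position $i$ a weight proportional to $\log(2N/i)$. If the target tends to be late in the context, the model learns $\gamma_4<0$ to subtract early tokens from its prediction.

This subtraction has a cost, because the logarithmic profile is uneven. Attention from labels to their items makes the profile flatter (Lemma 1). Hence $\alpha_3$ receives a positive gradient even when $\beta_2=0$. This is the term $(1-\ell)^2$ in $\kappa$. For last-pair queries, the first layer starts to form before the second layer makes any use of it.

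### 4.2 What has been learned when the loss falls?

At the time given by Theorem 1(c), the first layer is sharp but the second is not. It gives the correct label attention $O(1/\sqrt{\log N})$, and the large value of $\gamma_3$ compensates. A test that required a constant share of attention on the correct label would miss this working circuit.

## 5 Related Work

**Induction Heads.** The closest work is Musat et al. (2025), from which we take the model, the symmetry reduction and the parameter emergence times. Their architecture builds on Friedman et al. (2023), and their three parameters correspond to the phenomenological model of Reddy (2024). Musat et al. (2026) extend the invariant subspace to deeper networks and a broad class of tasks. Bietti et al. (2023), Nichani et al. (2024) and Chen et al. (2024) analyze the formation of induction heads when components are trained in stages.

**Plateau Lengths.** Zucchet et al. (2025) study how the plateau before sparse attention depends on sequence length and repetition. Gibson et al. (2026) develop an effective theory of a symmetry-constrained transformer on Markov chains. They predict a formation time of order $N/\log N$ and confirm it numerically. Their logarithm comes from a harmonic number in the growth rate of the second layer, which is the analogue of our terms proportional to $h$. The logarithmic profile of repeated causal averaging appears in Chowdhury (2026). We know of no earlier proof of an emergence time for the unrestricted model studied here.

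## 6 Conclusion

We have determined when the minimal induction-head model solves its task if every weight is trained. The time is $(c+o(1))N^2/\log N$, where $c$ depends on two statistics of the query distribution. Parameters that the final circuit does not need can change both how fast it forms and the order in which its parts appear.

## 7 Limitations

We keep the orthonormal inputs, zero initialization, population gradient flow and strict causal mask of the earlier theorem. Letting positions attend to themselves adds gradient terms that we have not analyzed. Query distributions that favor early pairs are not covered. The results are asymptotic, and our error bounds decay slowly, so the constants may be inaccurate for small $N$.

## References

- A. Bietti, V. Cabannes, D. Bouchacourt, H. Jégou, L. Bottou (2023). Birth of a transformer: A memory viewpoint. *NeurIPS*.
- S. Chen, H. Sheen, T. Wang, Z. Yang (2024). Unveiling induction heads: Provable training dynamics and feature learning in transformers. arXiv:2409.10559.
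- B. D. Chowdhury (2026). Lost in the middle at birth: An exact theory of transformer position bias. arXiv:2603.10123.
- D. Friedman, A. Wettig, D. Chen (2023). Learning transformer programs. *NeurIPS*.
- C. Gibson, W. Cui, G. Reddy (2026). Distinct mechanisms underlying in-context learning in transformers. arXiv:2604.12151.
- T. Musat, T. Pimentel, L. Noci, A. Stolfo, M. Sachan, T. Hofmann (2025). On the emergence of induction heads for in-context learning. arXiv:2511.01033.
- T. Musat, T. Pimentel, N. Zucchet, T. Hofmann (2026). Invariant learning dynamics of transformers in inductive reasoning tasks. arXiv:2607.11875.
- E. Nichani, A. Damian, J. D. Lee (2024). How transformers learn causal structure with gradient descent. arXiv:2402.14735.
- C. Olsson et al. (2022). In-context learning and induction heads. arXiv:2209.11895.
- G. Reddy (2024). The mechanistic basis of data dependence and abrupt learning in an in-context classification task. *ICLR*.
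- N. Zucchet et al. (2025). The emergence of sparse attention: Impact of data distribution and benefits of repetition. arXiv:2505.17863.

---

## Appendix A: Weight Structure and Loss Gradient

### A.1 Proof of Proposition 1

The argument is the symmetry argument of Musat et al. (2025). The loss is smooth and nonnegative, so the flow is unique and exists for all time.

Let $\mathbf O=\operatorname{diag}(O_1,O_2)$, where $O_1,O_2$ are orthogonal and $O_2$ commutes with $\mathbf M$. Consider the linear isometry

$$\mathbf W^{(1)}\mapsto\mathbf O\mathbf W^{(1)}\mathbf O^\top,\quad \mathbf W^{(2)}\mapsto(I_2\otimes\mathbf O)\mathbf W^{(2)}(I_2\otimes\mathbf O)^\top,\quad \mathbf W^{(3)}\mapsto(I_4\otimes\mathbf O)\mathbf W^{(3)}O_1^\top.$$

On input $\mathbf X\mathbf O^\top$, the transformed network has the original attention scores, and its prediction is rotated by $O_1$. By Assumption 1, the isometry preserves $\mathcal L$. By uniqueness, the flow from zero is fixed by all such isometries.

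In a fixed weight matrix, token–token blocks are multiples of $\mathbf I$. Mixed blocks vanish, as we see by taking $O_1=\mathbf I$ and $O_2=-\mathbf I$. Position–position blocks preserve both eigenspaces of $\mathbf M$ and are scalar on each, so they lie in $\operatorname{span}\{\mathbf I,\mathbf M\}$. The resulting 19 basis matrices are orthogonal and have squared Frobenius norm $D$, which gives the unit learning rate. ∎

### A.2 Forward Pass

Write $n=2N$. The queried item is at position $k=2q-1$, and its label is at $m=2q$. Abbreviate

$$\alpha=\alpha_3,\quad\beta=\beta_2,\quad A=e^\alpha,\quad B=e^\beta,\quad\gamma_\pm=\gamma_3\pm\gamma_2,\quad\Gamma=\max(|\gamma_2|,|\gamma_3|,|\gamma_4|).$$

Let $\xi$ collect the other 14 attention parameters. The positive constants $c,C$ may change between lines and never depend on $n$, which is always taken large.

We use the $n$ context tokens as an orthonormal basis $e_1,\dots,e_n$, and do the same for their positional embeddings. Put $\tau_j=1/(j-1)$ for odd $j\ge3$, and $\tau_j=1/(A+j-2)$ for even $j$. First-layer attention within the context is the strictly lower triangular matrix

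$$K_{ji}=\begin{cases}A\tau_j&j\text{ even and }i=j-1,\\ \tau_j&\text{all other }i<j.\end{cases}$$

Write $p=K_{mk}=A/(A+k-1)$. The first-layer attention of the query is $\rho=\operatorname{softmax}(\alpha_1e_k)$. Its second-layer attention is $Q_j=e^{P_j}/Z$, where $Z=\sum_je^{P_j}$ and

$$P=\beta Ke_k+\beta_1e_k+R,\qquad R=(\beta_7+\beta_9)\rho+\beta_{10}\Pi\rho+(\beta_8+\beta_{11})K\rho+\beta_{12}K\Pi\rho.$$

Here $\Pi$ swaps coordinates $2i-1$ and $2i$ for each $i$. The prediction, residual and loss are

$$z=\gamma_1e_k+\gamma_2\rho+\gamma_3Q+\gamma_4K^\top Q,\qquad r=e_m-z,\qquad\mathcal L=\mathbb E\|r\|^2.$$

All expectations are now over $q$ alone.

### A.3 Backward Pass

From here on, we work under the standing bounds $\|\xi\|_\infty\le1$ and $\alpha,\beta\ge-1$. The entries of $\rho$, $R$ and their first derivatives are then $O(1/n)$. Also $Z\ge cn$, so $Q_k\le C/n$ and $\|Q\|_\infty\le CB/n$.

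Let $K'=\partial_\alpha K$. Define

$$g=\gamma_3r+\gamma_4Kr,\qquad \bar g=\langle Q,g\rangle,\qquad \mathcal C(x)=\sum_jQ_j(g_j-\bar g)x_j.$$

The chain rule gives

$$\begin{aligned}\dot\beta&=2\,\mathbb E\,\mathcal C(Ke_k),\\ \dot\alpha&=2\,\mathbb E\,\mathcal C(\beta K'e_k+\partial_\alpha R)+2\gamma_4\mathbb E\langle Q,K'r\rangle,\\ (\dot\gamma_1,\dot\gamma_2,\dot\gamma_3,\dot\gamma_4)&=2\,\mathbb E\big(r_k,\ \langle\rho,r\rangle,\ \langle Q,r\rangle,\ \langle Q,Kr\rangle\big),\\ \|\dot\xi\|&\le\frac Cn\,\mathbb E\Big[|g_k|+\langle Q,|g|\rangle+|\gamma_2|\big(|r_k|+|\langle\rho,r\rangle|\big)\Big].\end{aligned}\tag{2}$$

The last line uses $\dot\beta_1=2\mathbb E[Q_k(g_k-\bar g)]$, the bound on the derivatives of $R$, and $\partial_{\alpha_1}\rho=\rho_k(e_k-\rho)$.

### A.4 Basic Estimates

**First layer.** Let $u=(1/n,\dots,1/n)$, $w=K^\top u$, $w'=K'^\top u$ and $\Lambda_i=\log(en/i)$. Since $\tau_j\le C/j$,

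$$nw_i\le C\Lambda_i,\qquad(K\Lambda)_j\le C\Lambda_j,\qquad\textstyle\sum_iw_i=1-1/n.$$

Only even rows of $K'$ are nonzero. Their entries are $K'_{j,j-1}=A(j-2)\tau_j^2$ and $K'_{ji}=-A\tau_j^2$ for $i\le j-2$. Hence $K'u=0$ and $|K'|\le K$ entrywise. Comparison with an integral shows that the columns of $|K'|$ sum to at most $2$, and that

$$-p/(2n)\le w'_m\le0.\tag{3}$$

**Lemma 1.** *For even $j$, we have $(K'w)_j=-A(j-1)(j-2)\tau_j^3/n$. Thus $\|K'w\|_\infty\le C/n$, and*

$$G:=-\langle u,K'w\rangle=-\tfrac12\partial_\alpha\|w\|^2\ge0.$$

*If $A\le n$, then $G=\frac A{2n^2}\big(\log n+O(1+|\alpha|)\big)$.*

*Proof.* The case $j=2$ is trivial. For even $j\ge4$, we have $nw_{j-1}=A\tau_j+\sum_{l>j}\tau_l$. Each of the rows $2,\dots,j-1$ of $K$ puts mass one on the first $j-2$ columns. The average of $nw_i$ over $i\le j-2$ is therefore $1+\tau_j+\sum_{l>j}\tau_l$. Subtracting this from $nw_{j-1}$ gives $-(j-1)\tau_j$, and multiplying by $A(j-2)\tau_j^2/n$ gives the identity.

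In the sum of $(j-1)(j-2)\tau_j^3$ over even $j$, the terms with $j\le A+4$ total $O(1)$. Each later term is $1/j+O(A/j^2)$. ∎

**Query distribution.** By monotonicity, a nonincreasing function of $k$ has expectation at most its expectation under uniform $q$. Put $H=n\mathbb E[1/k]$. Then

$$\mathbb E\Lambda_k^2\le C,\quad\mathbb Ek^{-2}\le\frac Cn,\quad H\le\log n+C,\quad\mathbb Ep^2\le\frac{CA}n,\quad\Big|\mathbb E\tau_m-\frac Hn\Big|\le\frac{C(1+|\alpha|)}n.\tag{4}$$

For the last bound, note that $|\tau_m-1/k|=|A-1|/(k(A+k-1))$ is nonincreasing in $k$. Put $h_n=H/\log n$ and $\ell_n=\mathbb E\log(n/m)$. Then $h_n\to h$ and $\ell_n\to\ell$. Also $0\le\ell_n\le1$, because $N!\ge(N/e)^N$.

**Second layer.** For $x\in[0,1]$ we have $|e^{\beta x}-1|\le CBx$. Hence $|e^{P_j}-1|\le C(\mathbf 1_{j=k}+BK_{jk}+1/n)$ and $|Z-n|\le CB\Lambda_k$. It follows that

$$|Q_j-\tfrac1n|+|\rho_j-\tfrac1n|\le\frac Cn\Big(\mathbf 1_{j=k}+BK_{jk}+\frac{B\Lambda_k}n\Big),\qquad\|Q-u\|_1+\|\rho-u\|_1\le\frac{CB\Lambda_k}n.\tag{5}$$

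We also have $\rho_j=1/n+O(n^{-2})$ for $j\ne k$. Since $K^\top$ does not increase the $1$-norm,

$$z=\gamma_+u+\gamma_4w+z^\circ,\qquad\|z^\circ\|_1\le|\gamma_1|+C\Gamma B\Lambda_k/n.\tag{6}$$

Finally, $(K^\top Q)_k\le CB\Lambda_k/n$, so (2) gives

$$\dot\gamma_1=-2\gamma_1+O\big((\Gamma+|\gamma_4|B)/n\big).\tag{7}$$

## Appendix B: The Plateau

### B.1 Summary

Let $\chi=\log\log n$ and $J=\chi^{3/2}$. We show that (1) describes training until $\alpha=J$. In this appendix, $O_*(x)$ denotes a quantity bounded by $C\exp(C\chi^{7/8})\,x$. The hidden factor is $(\log n)^{o(1)}$. We work in the region

$$\|\xi\|_\infty\le1,\qquad-1\le\alpha\le J,\qquad-1\le\beta\le\chi^{7/8},\qquad\Gamma\le\chi.\tag{8}$$

Here $B,\Gamma,|\alpha|,|\beta|$ are $O_*(1)$, while $A\le n^{o(1)}$. By (7), $\gamma_1=O_*(1/n)$ for as long as the flow has stayed in this region.

### B.2 Loss Gradient

**Lemma 2.** *At any point of the region (8) with $\gamma_1=O_*(1/n)$,*

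$$\begin{aligned}\dot\alpha&=\frac A{n^2}\big(2H\gamma_3\beta-H\gamma_4+\gamma_4^2\log n+O_*(1)\big),&\dot\beta&=\frac A{n^2}\big(2H(\gamma_3+\gamma_4/A)+O_*(1)\big),\\ \dot\gamma_-&=\frac A{n^2}\big(2H\beta+O_*(1)\big),&\|\dot\xi\|&=O_*(n^{-2}),\\ \dot\gamma_+&=-\frac4n(\gamma_++\gamma_4-1)+O(n^{-7/4}),&\dot\gamma_4&=-\frac2n(\gamma_++2\gamma_4-\ell_n)+O(n^{-7/4}).\end{aligned}$$

*Proof.* We have $Q_j=O_*(1/n)$, so $z_j$ and $(Kz)_j$ are $O_*(\Lambda_j/n)$. Therefore

$$g_j=\gamma_3\mathbf 1_{j=m}+\gamma_4\tau_j\mathbf 1_{j>m}+O_*(\Lambda_j/n),\qquad\langle Q,|g|\rangle=O_*(\Lambda_k/n).$$

By (2) and (4), both $\|\dot\xi\|$ and $\mathbb E\,\mathcal C(\partial_\alpha R)$ are $O_*(n^{-2})$.

*The gradient of $\beta$.* Suppose $|x_j|\le K_{jk}$ for all $j$. Then $x$ is supported on $j\ge m$ and $\|x\|_1\le C\Lambda_k$, so

$$\mathcal C(x)=\gamma_3Q_mx_m+\gamma_4\sum_{j>m}Q_j\tau_jx_j+O_*(\Lambda_k^2/n^2).$$

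By (5), replacing each $Q_j$ by $1/n$ costs $O_*\big(p^2/n+1/(nk^2)+\Lambda_k/n^2\big)$. By (4),

$$\mathbb E\,\mathcal C(x)=\frac1n\,\mathbb E\Big[\gamma_3x_m+\gamma_4\sum_{j>m}\tau_jx_j\Big]+O_*(A/n^2).\tag{9}$$

The sums of $\tau_j^2$ over odd and even $j>m$ are $1/(2k)$ and $\tau_m/2$, respectively, up to $O(k^{-2}+n^{-1})$. Each has expectation $H/(2n)+O_*(1/n)$. Also $\mathbb Ep=A\,\mathbb E\tau_m=AH/n+O_*(A/n)$. Taking $x=Ke_k$ in (9) gives $\dot\beta$.

*The gradient of $\alpha$.* For $x=K'e_k$, we have $x_m=p-p^2$ and $\sum_{j>m}\tau_j|x_j|\le CA/k^2$. So (9) equals $\gamma_3AH/n^2+O_*(A/n^2)$. Next, (6) and $K'u=0$ give

$$\langle Q,K'r\rangle=-\sum_{j>m,\ j\text{ even}}Q_jA\tau_j^2-\gamma_4\langle Q,K'w\rangle-\langle Q,K'z^\circ\rangle.$$

As above, the first term has expectation $-AH/(2n^2)+O_*(A/n^2)$. By Lemma 1 and (5), the second is $\gamma_4G+O_*(\Lambda_k/n^2)$. The third has size at most $2\|Q\|_\infty\|z^\circ\|_1=O_*(\Lambda_k/n^2)$. The formula for $G$ now gives $\dot\alpha$.

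*The output layer.* By (5), $\langle Q-\rho,z\rangle=O_*(\Lambda_k^2/n^2)$. Moreover, $Q_m-\rho_m=\beta p/n+O_*(p^2/n+\Lambda_k/n^2)$. These give $\dot\gamma_-$.

By (6), $\mathbb E\langle\rho,r\rangle=(1-\gamma_+-\gamma_4)/n+O_*(n^{-2})$. This gives $\dot\gamma_+=2\dot\gamma_2+\dot\gamma_-$.

Finally, $\|Kr\|_\infty\le C/k+O_*(\log n/n)$. Using (4)–(6), we get

$$\mathbb E\langle Q,Kr\rangle=\mathbb Ew_m-\gamma_+/n-\gamma_4\|w\|^2+O_*(\log^2n/n^2).$$

Since $nw_i=\log(n/i)+O(A/i)$, we have $n\mathbb Ew_m=\ell_n+O(n^{-4/5})$ and $n\|w\|^2=2+O(n^{-4/5})$. This gives $\dot\gamma_4$. ∎

### B.3 The Limit System

All three right-hand sides of (1) are nonnegative on $\{\hat\alpha\ge0,\ \hat\beta\ge0,\ \hat\gamma\ge1-\ell/2\}$. This set is therefore invariant. On it, $(\hat\beta,\hat\gamma)$ grows at most exponentially, so the solution exists for all $s$.

If $h=0$, then $\kappa>0$, $\hat\alpha=\kappa s$ and $\hat\beta=0$. If $h>0$, then

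$$d\hat\beta/ds\ge h\ell+2h(1-\ell)(1-e^{-\kappa s})>0\qquad\text{for }s>0,$$

and all three coordinates increase strictly to infinity. In both cases $\hat\alpha$ eventually grows at least linearly. Hence $0<\mathcal T(\infty)<\infty$.

### B.4 Dynamics on the Plateau

Define the slow time

$$s(t)=\frac{\log n}{n^2}\int_0^tA(t')\,dt'.$$

Let $t_1$ be the first time at which $s=\chi^2$ or one of the inequalities in (8) becomes an equality.

The last two equations of Lemma 2 form a linear system with decay rates $2(2\pm\sqrt2)/n$. So on $[0,t_1]$,

$$(\gamma_+,\gamma_4)=(2-\ell_n,\ \ell_n-1)+O(e^{-t/n}+n^{-3/4}).\tag{10}$$

Put $\gamma=1-\ell_n/2+\gamma_-/2$. It differs from $\gamma_3$ by the error in (10). Note also that $\int e^{-t/n}\,ds\le e^J\log n/n$.

Let $\delta$ denote quantities that are $O_*(1/\log n)$. By Lemma 2 and (10), $(\alpha,\beta,\gamma)$ solves (1) in the variable $s$, with parameters $(h_n,\ell_n)$, up to errors whose absolute integrals are at most $\delta$. Similarly, $\|\xi\|\le\delta$.

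By Grönwall's inequality, on any fixed bounded interval of $s$, the trajectory is within $\delta$ of the exact solution with parameters $(h_n,\ell_n)$. That solution stays in its invariant set from B.3 and converges to $(\hat\alpha,\hat\beta,\hat\gamma)$. In particular, $s(t_1)\to\infty$.

We now control all $s\in[1,s(t_1)]$. Let $c_0=\hat\alpha(1)/2>0$. While $\alpha\ge c_0$ and $\gamma\ge e^{-c_0}(1-\ell_n/2)$, the main term of $d\beta/ds$ lies in $[0,2h_n\gamma]$. Integrating the three equations in turn gives

$$\beta\ge\beta(1)-\delta\ge-\delta,\qquad\gamma\ge1-\ell_n/2-\delta,\qquad\alpha\ge\alpha(1)+c(s-1)-\delta.\tag{11}$$

The last bound holds because $\kappa>0$ or $h\hat\beta(1)>0$. By (11), the two provisional conditions never fail. The same equations give

$$\frac{d\beta^2}{ds}\le2\frac{d\alpha}{ds},\qquad\frac{d\gamma^2}{ds}\le\frac{d\alpha}{ds},$$

up to errors with integral at most $\delta$. Consequently $s\le CJ$ and $\beta,\Gamma\le C\sqrt J=C\chi^{3/4}$.

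The only condition that can define $t_1$ is therefore $\alpha=J$. At $t_1$,

$$\alpha=J,\quad-o(1)\le\beta,\gamma_-\le C\sqrt J,\quad(\gamma_+,\gamma_4)=(2-\ell,\ell-1)+o(1),\quad\xi=o(1).\tag{12}$$

By (11) and dominated convergence,

$$t_1=\frac{n^2}{\log n}\int_0^{s(t_1)}e^{-\alpha}\,ds=\big(\mathcal T(\infty)+o(1)\big)\frac{N^2}{\log N}.\tag{13}$$

Throughout $[0,t_1]$ we have $\mathcal L\ge1-2\mathbb Ez_m=1-O_*(1/n)$.

## Appendix C: The Loss Drop

### C.1 Summary

Fix $\varepsilon\in(0,1)$. Constants may now depend on $\varepsilon$, and $\tilde O(x)$ denotes a quantity bounded by $C(\log n)^Cx$. Define

$$S=\frac1n\mathbb E[e^{\beta p}-1],\qquad\sigma=\partial_\beta S=\frac1n\mathbb E[pe^{\beta p}].$$

Consider the constraints

$$\begin{gathered}\|\xi\|_\infty\le1,\qquad\alpha\ge0,\qquad\beta\ge-1,\qquad B\le n(\log n)^{-1/4},\qquad\sigma\ge e^{J/5}B/n^2,\\ |\gamma_1|\le(\chi^2B+\log^3n)/n,\qquad|\gamma_2|\le\log^2n,\qquad\tfrac14\le\gamma_3\le\log^2n,\qquad|\gamma_4|\le\chi,\end{gathered}\tag{14}$$

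together with

$$\gamma_3B/n\le1-\varepsilon.\tag{15}$$

They hold strictly at $t_1$, by (12) and the general bound $\sigma\ge c\min(A,n)/n^2$. Let $t_2>t_1$ be the first time at which one becomes an equality. We show that $t_2-t_1$ is short and that all of (14) stays strict. Equality must then hold in (15), which will imply a small loss.

### C.2 Loss Gradient

Put $f=\gamma_3e^{\beta p}/n$, so that $f\le1-\varepsilon$. The letter $\psi$ denotes a function of $q$ and the parameters of the form $1-f+O(\chi^3B/n)$, possibly different in each equation. Thus $\psi\in[\varepsilon/2,2]$ and $\psi=1+\tilde O(B/n)$. Let $U=\gamma_++\gamma_4-1$ and $V=n\|w\|^2-1$.

**Lemma 3.** *Under (14) and (15), the following hold up to additive errors $\tilde O(B/n^2)$:*

$$\begin{aligned}\dot\beta&=\frac{2\gamma_3}n\mathbb E[\psi pe^{\beta p}],&\dot\alpha&=\frac{2\gamma_3\beta}n\mathbb E[\psi p(1-p)e^{\beta p}]+2\gamma_4\mathbb Ew'_m+2\gamma_4^2G,\\ \dot\gamma_-&=\frac2n\mathbb E[\psi(e^{\beta p}-1)],&\dot\gamma_4&=-\frac2n\big(U+V\gamma_4+1-n\mathbb Ew_m\big)+O(\chi^2\sigma B/n),\\ \dot\gamma_2&=-\frac2nU,&\dot\xi&=0.\end{aligned}$$

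*Proof.* By (4), any term $\tilde O(B/(nk))$ has expectation $\tilde O(B/n^2)$. We may discard such terms.

*Attention.* Since $B\le n$, we have $Q_j\le C(1+BK_{jk})/n\le C/k$ for $j\ne m$. For $j\notin\{k,m\}$, we have $P_j=\tilde O(1/k)$ and $|e^{P_j}-1|/Z\le|P_j|(Q_j+1/Z)$. For $j\in\{k,m\}$, we have $|e^{P_j}-1|/Z=O(B/n)$. Summing over $j$ gives

$$n/Z=1+O(B/n)+\tilde O(1/k).$$

*Residual.* All entries of row $m$ of $K$ other than $K_{mk}$ are $O(1/k)$. Hence $(K^\top Q)_i=Q_mp\,\mathbf 1_{i=k}+\tilde O(1/k)$, and

$$r_m=1-f+O(B/n)+\tilde O(1/k),\qquad r_k=O(\chi^2B/n)+\tilde O(1/k),\qquad r_i=\tilde O(1/k)\ \ (i\ne k,m).\tag{16}$$

Also $\|r\|_1=\tilde O(1)$. Apart from $K_{mk}$, all entries in columns $k$ and $m$ of $K$ are $O(1/k)$. So for $\bar K\in\{K,K'\}$,

$$(\bar Kr)_j=\mathbf 1_{j=m}\bar K_{mk}r_k+\tilde O(1/k).\tag{17}$$

*Terms through the scores.* By (16) and (17), $g_m=\gamma_3\psi+\tilde O(1/k)$ and $g_k=\tilde O(B/n+1/k)$. All other $g_j$ are $\tilde O(1/k)$. Therefore

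$$\bar g=Q_mg_m+\tilde O(1/k),\qquad\langle Q,|g|\rangle=\tilde O(B/n+1/k).$$

This bounds $\dot\xi$ and $\mathcal C(\partial_\alpha R)$ as required. If $|x_j|\le K_{jk}$, then $\sum_{j>m}Q_j|x_j|$ is both $O(1/k)$ and $\tilde O(B/n)$. Hence

$$\mathcal C(x)=Q_m(1-Q_m)g_mx_m+\tilde O\Big(\frac B{nk}\Big)=\frac{\gamma_3}n\psi e^{\beta p}x_m+\tilde O\Big(\frac B{nk}\Big).$$

This gives $\dot\beta$ and the first term of $\dot\alpha$.

*Terms through the values.* By (5), (16) and (17),

$$\langle Q-u,\bar Kr\rangle=O(\chi^2B/n)\,\bar K_{mk}\,e^{\beta p}/n+\tilde O(B/(nk)).$$

For $\bar K=K$, this is the last term of $\dot\gamma_4$. For $\bar K=K'$, it enters $\dot\alpha$ with a factor $2\gamma_4$. There it is absorbed into $\psi$ if $\beta\ge1$, and into the additive error otherwise. Next, (6) gives, up to $\tilde O(B/n^2)$,

$$\langle u,K'r\rangle=w'_m+\gamma_4G,\qquad\langle u,Kr\rangle=w_m-\gamma_+/n-\gamma_4\|w\|^2,\qquad\langle u,r\rangle=-U/n.$$

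Together with $\langle\rho-u,r\rangle=\tilde O(B/(nk))$, these give $\dot\alpha$, $\dot\gamma_4$ and $\dot\gamma_2$.

Finally, $\langle Q-\rho,r\rangle=(Q_m-\rho_m)r_m+\tilde O(B/(nk))$ and $Q_m-\rho_m=(e^{\beta p}-1)/Z+\tilde O(B/n^2)$. These give $\dot\gamma_-$. ∎

### C.3 Dynamics of $\beta$

Let $\eta=e^{-J/6}$, which is smaller than every fixed negative power of $\log n$. By (14), the additive errors in Lemma 3 are at most $\eta\sigma$. Hence

$$c\gamma_3\sigma\le\dot\beta\le C\gamma_3\sigma.\tag{18}$$

So $\beta$ increases on $[t_1,t_2]$. Since $\beta\le\log n$, we obtain $\int_{t_1}^{t_2}\sigma\,dt\le C\log n$, and therefore

$$t_2-t_1\le Cn^2e^{-J/5}\log n\le N^2e^{-J/6}.\tag{19}$$

Call a term *negligible* if its absolute integral over $[t_1,t_2]$ is $o(1)$. The errors $\eta\sigma$ are negligible. So is $\chi^2\sigma B/n$, because (18) bounds its integral by $C\chi^2B(t_2)/n$.

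In particular, $\xi=o(1)$. Since $B$ increases, (7) gives $|\gamma_1|\le C(\chi B+\log^2n)/n$. Finally, $\sigma\le CBA\log n/n^2$ by (4), so (14) implies

$$A\ge ce^{J/5}/\log n.\tag{20}$$

The constraints on $\xi$ and $\gamma_1$, and the lower bounds on $\alpha$ and $\beta$, thus stay strict.

### C.4 Bounding the Output Layer

We have $nw_i\ge\sum_{j>i,\ j\text{ odd}}\tau_j\ge2$ for $i\le cn$. Since $V=n\|w-u\|^2-2/n$, there is a constant $v\in(0,1]$ with $v\le V\le C$. Since $\alpha\ge0$, we also have $\tau_j\le1/(j-1)$, so $0\le n\mathbb Ew_m\le\ell_n+o(1)\le1+o(1)$.

Let $F$ be the main term of $\dot\gamma_-$ when $\beta\ge0$, and let $F=0$ otherwise. Then $cS^+\le F\le CS^+$, where $S^+=\max(S,0)$. When $\beta<0$, the main term is $O(|\beta|\sigma)$, which is negligible by (12) and (18).

Subtract from $\gamma_-,\gamma_+,\gamma_4$ the integrals of their negligible terms. The resulting functions, marked with tildes, are uniformly within $o(1)$ of the originals. With $\tilde U=\tilde\gamma_++\tilde\gamma_4-1$, they satisfy

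$$\dot{\tilde\gamma}_-=F,\qquad\dot{\tilde\gamma}_+=F-\frac4n\big(\tilde U+o(1)\big),\qquad\dot{\tilde\gamma}_4=-\frac2n\big(\tilde U+V\tilde\gamma_4+1-n\mathbb Ew_m+o(1)\big).\tag{21}$$

**Step 1: signs.** Fix $\zeta>0$. By (12), the trajectory starts in the set

$$\{\tilde\gamma_4\le\zeta,\quad\tilde\gamma_+\ge1-\zeta-v\zeta/2\}.$$

On the first face, $\tilde U+V\tilde\gamma_4\ge v\zeta/2$, so $\tilde\gamma_4$ strictly decreases. On the second, $\tilde U\le-v\zeta/2$, so $\tilde\gamma_+$ strictly increases. The trajectory cannot leave the set. Since $\zeta$ is arbitrary and $F\ge0$,

$$\gamma_4\le o(1),\qquad\gamma_+\ge1-o(1),\qquad\gamma_-\ge-o(1),\qquad\gamma_3\ge\tfrac12-o(1).\tag{22}$$

Using (3) and $G\ge0$ in Lemma 3, we conclude that

$$\dot\alpha\ge\frac{2\gamma_3\beta}n\mathbb E[\psi p(1-p)e^{\beta p}]-o(1)\frac{\mathbb Ep}n-\eta\sigma.\tag{23}$$

**Step 2: $F$ is large only briefly.** Suppose $\beta\ge0$, and put $S_\alpha=\partial_\alpha S=\frac\beta n\mathbb E[p(1-p)e^{\beta p}]$. Then (23) gives $\dot\alpha\ge cS_\alpha-o(1)\sigma$. For $x\ge0$, we have $e^x-1\le pe^x+(1-p)xe^x$, so $S\le\sigma+S_\alpha$. Therefore

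$$\dot S=\sigma\dot\beta+S_\alpha\dot\alpha\ge c(\sigma^2+S_\alpha^2)-o(1)\sigma S_\alpha\ge cS^2.$$

Integrating up to $t_2$ shows that $F(t)\le C_0/(t_2-t)$ for a constant $C_0$.

**Step 3: $\gamma_4$ stays bounded.** Let $t'=\max(t_1,t_2-n)$. For $t_1\le t<t'$, we have $nF\le C_0$. Put $C_1=C_0+2$ and $C_2=(C_1+1)/v$. The trajectory starts in the set

$$\{\tilde\gamma_+\le C_1+C_2,\quad\tilde\gamma_4\ge-C_2\}.$$

On the first face $\tilde U\ge C_1-1$, and on the second $\tilde U\le C_1-1$. By (21), the motion is strictly inward on both. With (22), this bounds $\tilde\gamma_+$ and $\tilde\gamma_4$ up to time $t'$.

On $[t',t_2]$, put $\Phi(t)=\int_{t'}^tF$. By Step 2,

$$\int_{t'}^{t_2}\Phi\,dt=\int_{t'}^{t_2}(t_2-t)F\,dt\le C_0n.$$

By (21), the function $\Xi=|\tilde\gamma_+-\Phi|+|\tilde\gamma_4|$ satisfies $\Xi(t)\le C+\frac Cn\int_{t'}^t(1+\Xi+\Phi)$. Since $t_2-t'\le n$, Grönwall's inequality gives $\Xi\le C$. Also $\Phi\le\tilde\gamma_-+o(1)$. So on all of $[t_1,t_2]$,

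$$|\gamma_4|\le C,\qquad c(1+\tilde\gamma_-)\le\gamma_3\le C(1+\tilde\gamma_-),\qquad|\gamma_2|\le C\gamma_3.$$

**Step 4: growth of $\gamma_3$.** By (18) and Step 3, the derivative of $(1+\tilde\gamma_-)^2$ with respect to $\beta$ is within constant factors of $S^+/\sigma$. We have $S\le\beta\sigma$ for $\beta\ge0$. We also have $S\ge\sigma/2$ for $\beta\ge1$, because $1-e^{-p}\ge p/2$. Integrating from (12) gives

$$\gamma_3\le C\log n,\qquad\text{and}\qquad\gamma_3\ge c\sqrt{\log n}\ \text{ whenever }B\ge\sqrt n.\tag{24}$$

By (15), it follows that $B\le Cn/\sqrt{\log n}$. The constraints on $\gamma_2,\gamma_3,\gamma_4$ and $B$ thus stay strict. Only the lower bound on $\sigma$ remains.

### C.5 Dynamics of $\alpha$

We use $\beta$ as the independent variable. Let $\varphi(Y)=1-Y/(e^Y-1)$, with $\varphi(0)=0$. This is the mean of a unit exponential variable conditioned to lie in $[0,Y]$. It satisfies $\varphi(Y)\ge1-2/Y$ and $\varphi(Y)\ge c\min(Y,1)$.

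**Lemma 4.** *On $[t_1,t_2]$, we have $d\alpha/d\beta\ge-C/(2+\beta)$. If $\beta\le\log n-J/4$, then*

$$\frac{d\alpha}{d\beta}\ge\varphi(Y)-\frac C{2+\beta},\qquad Y=\frac{\max(\beta,0)\,n}{A+n}.$$

*Proof.* When $\beta$ is below any fixed constant, (18) and (23) give $d\alpha/d\beta\ge-C$, which proves both claims. So suppose that $\beta$ exceeds a large constant.

Let $\mathbb E_*$ denote expectation after reweighting the law of $q$ by $pe^{\beta p}$, and put $y=\beta(1-p)$. Then $\mathbb Ep/n=\sigma\,\mathbb E_*e^{-\beta p}$. Considering $p\ge1/2$ and $p<1/2$ separately shows that $e^{-\beta p}\le e^{-\beta/2}+2y/\beta$. Dividing (23) by $\dot\beta$ therefore gives

$$\frac{d\alpha}{d\beta}\ge\Big(\theta-\frac C\beta\Big)\mathbb E_*y-\frac C\beta.$$

Here $\theta\ge c$ because $\psi\in[\varepsilon/2,2]$, which proves the first claim. If $\beta\le\log n-J/4$, then $\psi=1+\tilde O(e^{-J/4})$, and we may take $\theta=1-1/\log n$. It remains to show that $\mathbb E_*y\ge\varphi(Y)-C/\beta$.

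Given $k$, draw $x$ uniformly from $[k-1,k+1)$. By Assumption 3, $x$ has a nondecreasing density $\mu$ on $[0,n)$. Replacing $p$ by $A/(A+x)$ multiplies it by $1+O(1/A)$. This changes $\mathbb E_*y$ by $O(\beta^2/A)$, which is $O(1/\beta)$ by (20).

After the replacement, $y=\beta x/(A+x)$, and its reweighted density on $[0,Y]$ is proportional to

$$e^{-y}\cdot\frac{\mu(x(y))}{1-y/\beta}.$$

The second factor is nondecreasing in $y$. Two nondecreasing functions of one random variable have nonnegative covariance, so the mean is at least $\varphi(Y)$. ∎

We apply Lemma 4 in two ranges.

**The range $\beta\le\log n-J/4$.** While $\alpha\le\log n$, we have $Y\ge\beta/2$, so $d\alpha/d\beta\ge1-C/(2+\beta)$. The integral of $1/(2+\beta)$ over $[-1,\log n]$ is $O(\chi)$, and $\alpha-\beta\ge J/2$ at $t_1$. If $\alpha$ reaches $\log n$, the first claim of Lemma 4 applies from then on. In either case,

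$$\alpha\ge\min(\beta+J/2,\ \log n)-C\chi.\tag{25}$$

Hence $\sigma\ge c\min(A,n)/n^2\ge e^{J/4-C\chi}B/n^2$, which is strictly stronger than (14).

**The range $\beta\ge\log n-J/4$.** Put $\alpha^\dagger=\log(\chi^{1/4}n\log n)$. To enter this range, $\beta$ must cross the interval $[\log n-J/2,\ \log n-J/4]$. At its left end, (25) gives $\alpha\ge\alpha^\dagger-C\chi$.

If $\alpha$ stayed below $\alpha^\dagger$ on this interval, then $Y\ge c\chi^{-1/4}$ throughout. By Lemma 4, $\alpha$ would gain at least $c\chi^{-1/4}J-o(1)=c\chi^{5/4}-o(1)$, a contradiction. So $\alpha$ reaches $\alpha^\dagger$ within the interval. Afterwards it can lose at most $CJ/\log n=o(1)$. Thus

$$A\ge\tfrac12\chi^{1/4}n\log n\qquad\text{whenever }\beta\ge\log n-J/4.\tag{26}$$

In this range $p\ge1/2$, so $\sigma\ge\sqrt B/(2n)\ge\tfrac12\sqrt n\,B/n^2$. This is again strictly stronger than (14).

All constraints in (14) are therefore strict at $t_2$, and

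$$\gamma_3B/n=1-\varepsilon\qquad\text{at time }t_2.\tag{27}$$

## Appendix D: Proof of Theorem 1

**Part (c).** We use the time $t_2$, which has the required asymptotics by (13) and (19). By (24) and (27), $\beta=\log n-O(\chi)$ and $c\sqrt{\log n}\le\gamma_3\le C\log n$.

By (26), every label gives its item attention at least $1-n/A=1-o(1)$. Moreover, $\beta(1-p)\le\beta n/A\le2\chi^{-1/4}$. Hence $f=1-\varepsilon+o(1)$, uniformly in $q$. By (16),

$$r_m^2+r_k^2=\varepsilon^2+o(1)+\tilde O(1/k),\qquad\sum_{i\ne k,m}r_i^2\le\|r\|_1\cdot\tilde O(1/k)=\tilde O(1/k).$$

Taking expectations gives $\mathcal L(t_2)=\varepsilon^2+o(1)$.

Setting $\xi,\gamma_1,\gamma_2,\gamma_4$ to zero preserves (14), (15) and $f$. So (16) still holds and gives the same loss. We showed $\xi=o(1)$ in C.3. The attention bound in §4.2 follows from $Q_m\le CB/n\le C/\gamma_3$.

**Part (a).** Choose $\varepsilon$ with $\varepsilon^2<\min(\lambda,\lambda')$. The loss is $1-o(1)$ up to $t_1$ and is $\varepsilon^2+o(1)$ at $t_2$. Both $t_\lambda$ and $t_{\lambda'}$ therefore lie in $[t_1,t_2]$. Now apply (13) and (19).

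**Part (b).** By B.4, $(\alpha,\beta,\gamma)$ converges to $(\hat\alpha,\hat\beta,\hat\gamma)$ on bounded intervals of $s$. On those intervals, $t=(\mathcal T(s)+o(1))N^2/\log N$. Since $\hat\alpha$ increases strictly, this gives $T_\alpha$. The same argument gives $T_\beta$ when $h>0$.

If $h=0$, then $\hat\beta=0$, so $T_\beta\ge(\mathcal T(s)-o(1))N^2/\log N$ for every fixed $s$. Together with $T_\beta\le t_2$, this gives the claim with $s_\beta=\infty$.

If $\ell<1$, then for $t=O(n)$, Lemma 2 and (10) give $\gamma_3=1-\ell/2+O(e^{-t/n})+o(1)$ and $|\dot\gamma_3|\le C/n$. Hence $T_\gamma=\Theta(N)$. If $\ell=1$, then $h>0$ and $\hat\gamma(s)>1/2$ for every $s>0$. Hence $T_\gamma=o(N^2/\log N)$. ∎

**The comparison for uniform queries in §3.4.** Lemma 2 estimates partial derivatives of the loss, so it also applies when the other 16 parameters are frozen at zero. It then gives $\dot\gamma_3=-\frac2n(\gamma_3-1)+O(n^{-7/4})$. For uniform queries, the Grönwall argument of B.4 yields the limit $d\hat\beta/ds=2$, $d\hat\alpha/ds=2\hat\beta$. Thus $\hat\alpha=2s^2$, and in the three-parameter model

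$$T_\alpha\,\frac{\log N}{N^2}\longrightarrow4\int_0^{1/2}e^{-2s^2}\,ds\approx1.71.$$
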